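\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\osc}{\mathrm{osc}}

\title{Optimal Regret for Distributionally Robust\\ Bayesian Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian optimisation in which the environment selects the context distribution from an ambiguity set after it has seen the design. Existing guarantees for general kernels have order $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain. We determine the optimal order up to logarithmic factors. If $S$ different ambiguity sets occur, a learner can collect the robust optimal value with a total shortfall of $\tilde O\big(\sqrt{T\gamma_T\min\{S,\sqrt{\gamma_T}\}}\big)$, for every kernel and whatever the radii. In the worst case over kernels, no learner does better. A fixed ambiguity set therefore costs $\sqrt{T\gamma_T}$, the rate of ordinary Bayesian optimisation, and arbitrarily changing sets cost $\gamma_T^{3/4}\sqrt T$. We also construct one Lipschitz kernel on the unit square for which every learner misses $\sqrt{T\gamma_T}$ by a power of $T$, even when the sets are Wasserstein balls announced in advance.
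\end{abstract}

\section{Introduction}

Many designs can be assessed only through a noisy and expensive experiment, whose outcome also depends on conditions that the designer does not control. Contextual Bayesian optimisation (BO) models the outcome as an unknown function $f(x,c)$ of a design $x$ and a context $c$. In \emph{Distributionally Robust Bayesian Optimisation} (DRBO), the law of the context is known only to lie in an \emph{ambiguity set} $\U$, and the target is the robust value
\[
\max_x\ \inf_{Q\in\U}\ \E_{c\sim Q}f(x,c).
\]
The order of the two operations allows the distribution to respond to the design. The original DRBO protocol of Kirschner et al.\ \cite{kirschner} gives the environment exactly this power.

The regret bounds for that protocol, and for its Wasserstein and ensemble successors \cite{micheli,edrbo}, have order $\gamma_T\sqrt T$. They say nothing once $\gamma_T\ge\sqrt T$, which for the Mat\'ern-$3/2$ kernel happens from dimension three onwards \cite{janz26}. Without a context, the optimal order is $\sqrt{T\gamma_T}$ \cite{valko,camilleri,ma}. The algorithms that reach it keep their sampling locations independent of the noise. A responsive environment destroys this independence, because it chooses part of every location. We ask how much of the extra factor $\sqrt{\gamma_T}$ is the true price of robustness.

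\textbf{Contributions.} We prove the following.
\begin{itemize}[leftmargin=*]
\item For every kernel and every fixed ambiguity set, an ensemble algorithm earns the robust value up to $\tilde O(\sqrt{T\gamma_T})$, with no dependence on the radius or on the size of the context space. It uses no confidence intervals. With $S$ distinct sets the bound is $\tilde O(\sqrt{ST\gamma_T})$, and with arbitrary sets it is $\tilde O(\gamma_T^{3/4}\sqrt T)$ (Theorem~\ref{thm:main}). This improves the power of $\gamma_T$ in the guarantees of \cite{kirschner,micheli,edrbo}.
\item The resulting order $\sqrt{T\gamma_T\min\{S,\sqrt{\gamma_T}\}}$ is optimal for every $S$, in the worst case over kernels (Theorem~\ref{thm:lower}).
\item The loss relative to $\sqrt{T\gamma_T}$ occurs already with one design variable, one context variable and a fixed Lipschitz kernel (Theorem~\ref{thm:square}). For this kernel, confidence bands that are valid under adaptive sampling cannot have total width $\tilde O(\sqrt{T\gamma_T})$, whichever estimator they use.
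\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} gives the algorithm and its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\paragraph{Notation.}
The design space $\X$ has $K$ elements; continuous designs are treated after Theorem~\ref{thm:main}. The context space $\mathcal C$ is any compact metric space. The kernel $k$ on $\Xi=\X\times\mathcal C$ is continuous with $k(\xi,\xi)\le1$. Its reproducing kernel Hilbert space is $\mathcal H$, and $\phi(\xi)=k(\xi,\cdot)$. We assume $\|f\|\le1$ and $1$-sub-Gaussian noise; other constants follow by rescaling the observations. For a distribution $Q$ on $\mathcal C$ we write $g(x,Q)=\int g(x,c)\,Q(dc)$, also when $g=\phi$. We put $\|u\|_A^2=\langle u,Au\rangle$ and write $uu^\top$ for the rank-one operator. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms of $K$, $T$ and the failure probability. Ties are broken measurably.

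\section{Related Works}\label{sec:related}

Kirschner et al.\ \cite{kirschner} introduced DRBO with maximum mean discrepancy (MMD) balls of radii $\varepsilon_t$. They bound the robust regret by $\tilde O(\gamma_T\sqrt T)+2B'\sum_t\varepsilon_t$, where $B'$ bounds the norms of the functions $f(x,\cdot)$ in the space defining the MMD. Micheli et al.\ \cite{micheli} treat Wasserstein balls and bound the expected regret by $\tilde O(\gamma_T\sqrt T+\sqrt{\gamma_T}\sum_t\varepsilon_t)$. Ramazyan and Derkach \cite{edrbo} use an ensemble of Gaussian processes and state an $O(\gamma_T\sqrt T)$ bound for independent, identically distributed contexts. All three maximise an upper confidence bound.

The extra factor in these results comes from confidence intervals of width $\sqrt{\gamma_T}$ standard deviations. Vakili et al.\ \cite{vakili} asked whether this width can be reduced. Adaptive sampling can bias linear and kernel regression \cite{lattimore23,khamaru}; see \cite{hu} for recent work on the question. Tuning the regulariser \cite{whitehouse} or partitioning the domain \cite{janz20} improves the regret for kernels such as Mat\'ern. For general kernels, the order $\sqrt{T\gamma_T}$ is reached in \cite{valko,camilleri} when the available actions do not react to the learner, and Ma and Scarlett \cite{ma} prove a nearly matching lower bound.

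Adversarial kernel bandits \cite{iwazaki,zhang} allow the reward function to change, but it is fixed before the learner moves and the feature of every action is known. The closest work is that of Jin \cite{jin}, on linear bandits in dimension $d$ with adaptively chosen menus of $K\le d$ actions. For $T\ge d^2$, the minimax regret there is $K^{1/4}\sqrt{dT}$ up to logarithms. The exponent $3/4$ is thus due to Jin in that model, as is the endpoint $S\asymp\sqrt K$ of Theorem~\ref{thm:lower}. In all these models the learner sees the features before choosing. In DRBO the feature $\phi(x_t,c_t)$ is chosen afterwards, and those of the other designs are never revealed.

Our method draws on several known ideas. These are exponential weights with design-based exploration \cite{auer,bubeck}, exploration by optimisation \cite{exo}, approachability \cite{blackwell}, and predictable weights that debias adaptive data \cite{deshpande}. Indexing experts by their mistakes comes from \cite{bendavid}, and the mixture supermartingale from \cite{abbasi}. Measuring regret against a maximin value is customary in games and in imprecise bandits \cite{odonoghue,kosoy}. Hiding an optimum among nearly orthogonal features is familiar from misspecified bandits \cite{weisz}.

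\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian Optimisation}

We use the protocol of \cite{kirschner}, with arbitrary ambiguity sets. In round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item the environment announces a nonempty set $\U_t$ of distributions on $\mathcal C$;
\item the learner chooses $x_t\in\X$, possibly at random;
\item the environment sees $x_t$ and selects $P_t\in\U_t$;
\item a context $c_t\sim P_t$ is drawn, and the learner observes $c_t$ and $y_t=f(x_t,c_t)+\epsilon_t$.
\end{enumerate}
We write $\xi_t=(x_t,c_t)$. The environment may randomise and may know $f$, the algorithm and the whole past. Conditionally on everything up to and including $c_t$, the noise satisfies $\E e^{a\epsilon_t}\le e^{a^2/2}$ for all real $a$.

\subsection{Surrogate Model}

The learner keeps an ensemble of $M$ members. After $\U_t$ is announced, member $i$ recommends a design $z_t^i$, which may depend on the past. Each member holds a score $s^i\in\mathbb R$ and a residual $r^i\in\mathcal H$. With $N(r)=\sqrt{1+\|r\|^2}$, its weight and its surrogate function are
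\[
w^i=\frac{\exp(s^i+N(r^i))}{\sum_j\exp(s^j+N(r^j))},\qquad b^i=\frac{r^i}{N(r^i)} .
\]
Members that agree on a design $z$ are pooled:
\begin{equation}\label{eq:pool}
\omega(z)=\sum_{i:\,z_t^i=z}w^i,\qquad b_z=\frac1{\omega(z)}\sum_{i:\,z_t^i=z}w^ib^i,
\end{equation}
with $b_z=0$ if $\omega(z)=0$. In particular $\|b_z\|\le1$. The surrogate $b^i$ does not estimate $f$. It points towards the objective under which the score of member $i$ would most underrate its recommendations.

\subsection{Maximum Information Gain}

Fix a regulariser $\lambda\ge1$. Unless stated otherwise, orders of growth refer to $\lambda=1$. Define
\[
\gamma_T=\max_{\xi_1,\dots,\xi_T}\log\det\big(I+\lambda^{-1}[k(\xi_s,\xi_t)]_{s,t}\big),\qquad
V_t=\lambda I+\sum_{s<t}\phi(\xi_s)\phi(\xi_s)^\top,
\]
and $\sigma_t(\xi)=\|\phi(\xi)\|_{V_t^{-1}}$. The learner may use any upper bound on $\gamma_T$ in its place.

\begin{lemma}\label{lem:gain}
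Every sequence satisfies $\sum_{t\le T}\sigma_t^2(\xi_t)\le\gamma_T/\log2$. Moreover, let $p$ be a distribution on $\X$, let $(P_x)_{x\in\X}$ be distributions on $\mathcal C$, and put $\Sigma=\sum_xp(x)\phi(x,P_x)\phi(x,P_x)^\top$. Then
\[
\tr\big[\Sigma(\Sigma+\tfrac\lambda TI)^{-1}\big]\le3\gamma_T .
\]
\end{lemma}
This standard estimate is proved in Appendix~\ref{app:gain}.

\subsection{Distributionally Robust Optimisation}

For a continuous function $g$ on $\Xi$, let
\[
\Rob_t(g,x)=\inf_{Q\in\U_t}g(x,Q),\qquad v_t(x)=\Rob_t(f,x),\qquad v_t^*=\max_xv_t(x).
\]
Passing to the weakly closed convex hull of $\U_t$ changes none of these. We may therefore assume that $\U_t$ is convex and weakly compact, so that the infima are attained.

A learner who knows $f$ can secure $v_t^*$ in round $t$. The cost of not knowing $f$ is the \emph{shortfall}
\[
\SF_T=\sum_{t=1}^T\big[v_t^*-f(x_t,P_t)\big].
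\]
It controls the robust regret of \cite{kirschner} and the expected regret of \cite{micheli,edrbo}, which are
\[
R_T^{\rm rob}=\sum_t\big[v_t^*-v_t(x_t)\big],\qquad R_T=\sum_t\big[\max_xf(x,P_t)-f(x_t,P_t)\big].
\]
Indeed, put $\osc_t=\max_x\sup_{P,Q\in\U_t}[f(x,P)-f(x,Q)]$. Then $v_t(x)\le f(x,P_t)\le v_t(x)+\osc_t$ for all $x$, so
\begin{equation}\label{eq:sandwich}
\SF_T\le\min\{R_T^{\rm rob},R_T\}\le\max\{R_T^{\rm rob},R_T\}\le\SF_T+\sum_t\osc_t .
\end{equation}
For an MMD ball, $\osc_t\le2B'\varepsilon_t$. For a $1$-Wasserstein ball, $\osc_t\le2L_f\varepsilon_t$ when $f$ is $L_f$-Lipschitz in $c$. If the environment plays a worst-case distribution, then $\SF_T=R_T^{\rm rob}$.

\section{Method}\label{sec:method}

If the learner knew how the environment would respond to each design, one observation would give a nearly unbiased estimate of the value of every design. Without this knowledge any such estimate is biased. The bias is a linear functional of $f$, and its representer is observable. We accumulate that representer in the residual $r^i$ and choose the sampling rule so that the residuals stay small.

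The method takes a rate $\eta>0$ and, in each round, a known continuous bonus $\kappa_t\ge0$ on $\Xi$. The bonus is zero except in part (c) of Theorem~\ref{thm:main}. The learner chooses a distribution $p$ on $\X$ and a matrix $a$, whose entry $a(z,x)$ is the weight that an observation at $x$ carries for members recommending $z$. The matrix must satisfy
\begin{equation}\label{eq:constraints}
|a(z,x)|\le\tfrac14,\qquad\sum_z\omega(z)a(z,x)=0\quad\text{for all }x.
\end{equation}
The acquisition function is
\begin{equation}\label{eq:acq}
\mathcal A_t(p,a)=\sum_xp(x)\Big[\Rob_t(g_{a,x},x)-22\sum_z\omega(z)a(z,x)^2\Big],
\end{equation}
where
\[
g_{a,x}=2\eta\kappa_t+\sum_z\omega(z)\big(\eta+a(z,x)\big)b_z .
\]
In the variables $p(x)$ and $p(x)a(z,x)$, this is a concave function on a polytope. Evaluating it takes $K$ ordinary robust optimisations of known functions.

\begin{algorithm}[t]
\caption{Ensemble DRBO with balanced residuals}\label{alg}
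\begin{algorithmic}
\State \textbf{Input:} horizon $T$, $M$ members, rate $\eta$, rule for the bonus $\kappa_t$
\State Set $s^i=0$ and $r^i=0$ for all $i$
\For{$t=1$ \textbf{to} $T$}
\State Receive $\U_t$ and the recommendations $z_t^i$, and compute $\omega$ and $b_z$ by \eqref{eq:pool}
\State For each $z\in\X$, choose $Q_{t,z}\in\argmin_{Q\in\U_t}(b_z+\kappa_t)(z,Q)$
\State Choose $(p,a)$ maximising \eqref{eq:acq} subject to \eqref{eq:constraints}
\State Draw $x_t\sim p$ and observe $c_t$ and $y_t$
\For{each member $i$, with $z=z_t^i$ and $a_t^i=a(z,x_t)$}
\State $s^i\gets s^i+a_t^iy_t+\frac12(a_t^i)^2+\eta\big[\kappa_t(z,Q_{t,z})-2\kappa_t(\xi_t)\big]$
\State $r^i\gets r^i+\eta\,\phi(z,Q_{t,z})-(\eta+a_t^i)\,\phi(\xi_t)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The main step shows that the learner can nearly match the average robust value promised by the surrogates. For a fixed response of the environment this is a linear bandit calculation. Since the surrogates are known, the minimax theorem then removes the need to know the response.

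\begin{lemma}\label{lem:acq}
If $D\ge\max\{1,3\gamma_T\}$ and $\eta\le1/(16D)$, then
\[
\max_{p,a}\mathcal A_t(p,a)\ \ge\ \eta\sum_z\omega(z)\,\Rob_t(b_z+\kappa_t,z)-61\eta^2D-\frac\lambda{2T}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:acq}. The lemma lets Algorithm~\ref{alg} compete with any ensemble.

\begin{theorem}\label{thm:ensemble}
Let $\delta\in(0,1)$, $D\ge\max\{1,3\gamma_T\}$ and $L\ge\max\{\lambda,\log(4M/\delta)\}$. Suppose that $DL\le T$ and $0\le\kappa_t\le2\sqrt D$, and take $\eta=\frac1{16}\sqrt{L/(DT)}$. With probability at least $1-\delta/2$, every member $i$ satisfies
\[
\sum_{t=1}^T\Big[(f+\kappa_t)\big(z_t^i,Q_{t,z_t^i}\big)-(f+2\kappa_t)(\xi_t)\Big]\le68\sqrt{DLT}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:ensemble}.

It remains to choose the members. For a fixed ambiguity set, one member per design suffices. For changing sets, each member runs a robust upper confidence rule whose intervals are too narrow to be valid, about $\gamma_T^{1/4}$ standard deviations wide. Such a rule can be repaired with about $\sqrt{\gamma_T}$ corrections, and the ensemble contains one member for each possible list of corrections.

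\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\lambda\ge1$. For each statement below there is a learner for which it holds with probability at least $1-\delta$, for every $\|f\|\le1$ and every environment.
\begin{enumerate}[label=(\alph*)]
\item Against the best fixed design,
\[
\max_x\sum_t\big[v_t(x)-f(x_t,P_t)\big]\le C\sqrt{T(1+\gamma_T)\big(\lambda+\log(4K/\delta)\big)} .
\]
\item If at most $S$ distinct ambiguity sets are announced, with $S$ known, then
\[
\SF_T\le C\sqrt{T(1+\gamma_T)\big(\lambda+S\log(4K/\delta)\big)} .
\]
\item For arbitrary ambiguity sets, with $\ell=\log(4KT/\delta)$ and $D=3(\gamma_T+\ell)$,
\[
\SF_T\le C\sqrt{TD\big(\lambda+\sqrt{D\ell}\,\big)} .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. For comparison, the confidence bound argument gives $\sqrt{TD(\lambda+D)}$, so tuning $\lambda$ as in \cite{whitehouse} does not overtake (c).

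Suppose now that $\X\subseteq[0,1]^{d_x}$ is infinite and that $\phi$ is H\"older continuous in $x$, uniformly in $c$. Every $v_t$ is then H\"older continuous. Restricting the learner to a grid with $\log K=O(d_x\log T)$ adds at most $1$ to the shortfall, so the theorem covers continuous designs.

\begin{corollary}\label{cor}
For arbitrary ambiguity sets, there is a learner for which both $R_T^{\rm rob}$ and $R_T$ are at most $\tilde O(\gamma_T^{3/4}\sqrt T)+\sum_t\osc_t$. If either $\U_t$ or $P_t$ is constant in time, there is a learner with $R_T\le\tilde O(\sqrt{T\gamma_T})+\sum_t\osc_t$.
\end{corollary}
\begin{proof}
The first claim and the case of constant $\U_t$ follow from \eqref{eq:sandwich} and parts (c) and (b). If $P_t=P$, apply part (a) to a maximiser $x^*$ of $f(\cdot,P)$ and use $f(x^*,P)\le v_t(x^*)+\osc_t$.
\end{proof}
The radius term equals that of \cite{kirschner}, and it is free of the factor $\sqrt{\gamma_T}$ in \cite{micheli}. Under the assumptions of \cite{edrbo}, the true law lies in Wasserstein balls of radius $O(t^{-1/2})$, and the corollary gives $\tilde O(\sqrt{T\gamma_T})$.

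\section{Lower Bounds}\label{sec:lower}

In this section $\lambda=1$ and the noise is independent standard Gaussian. By \eqref{eq:sandwich}, each lower bound also applies to $R_T^{\rm rob}$ and $R_T$. The first shows that Theorem~\ref{thm:main} is sharp for every $S$.

\begin{theorem}\label{thm:lower}
Let $K\ge C$ and $1\le S\le\sqrt{K/2}$, and let $T\ge32K^2$ be a multiple of $S$. There is a kernel with $K$ designs and $\gamma_T\le2K\log(1+T)$ with the following property. For every learner, some $\|f\|\le1$ and some environment announcing at most $S$ sets, all singletons, give
\[
\SF_T\ge C^{-1}\sqrt{SKT/\log K}
\]
with probability at least $1/4$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Larger $S$ can only help the environment, so the worst-case order is $\sqrt{T\gamma_T\min\{S,\sqrt{\gamma_T}\}}$ up to logarithms.

That construction has a context space of high dimension, and its ambiguity sets depend on the data. Neither is typical of BO. The next theorem shows that neither is needed to rule out $\sqrt{T\gamma_T}$.

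\begin{theorem}\label{thm:square}
There is a kernel on $[0,1]\times[0,1]$ with a Lipschitz feature map, and an unbounded sequence of horizons $T$, with the following property. For each such $T$ there is a deterministic sequence of $1$-Wasserstein balls, taking some number $S$ of distinct values, such that for every learner some $\|f\|\le1$ and some choice of the $P_t$ give
\[
\SF_T\ \ge\ \max\Big\{\frac1C\sqrt{\frac{ST\gamma_T}{\log T}},\ \ \frac{\gamma_T^{5/8}\sqrt T}{C\log T},\ \ T^{1/100}\sqrt{T\gamma_T},\ \ T^{1/100}\sum_t\osc_t\Big\}
\]
with probability at least $1/4$.
\end{theorem}
The proof is in Appendix~\ref{app:square}. The first entry matches Theorem~\ref{thm:main}(b). The last shows that the oscillation term in Corollary~\ref{cor} cannot account for the loss.

In the construction, the features of different periods are nearly orthogonal, so early observations carry a faint signal about later optima. Each context adds a small unknown offset. The environment occasionally stops using a context, by a rejection rule that depends on the past noise. The resulting selection bias cancels the faint signal exactly.

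This has a consequence for confidence bands $f_t^-\le f_t^+$ computed from past data by any method. In the construction every $P_t$ is a point mass. Whenever the bands contain $f$, the learner that maximises $\Rob_t(f_t^+,\cdot)$ therefore has $\SF_T\le\sum_t(f_t^+-f_t^-)(\xi_t)$. Hence bands that are valid with probability $7/8$ under all adaptive sampling rules must, for some $f$ and some rule, have total width at least $T^{1/100}\sqrt{T\gamma_T}$ with probability $1/8$. For general kernels, the improvement sought in \cite{vakili} thus fails even on average along the sampled points.

\section{Conclusions}\label{sec:concl}

The factor $\gamma_T$ in DRBO guarantees is not optimal. The correct power of $\gamma_T$ is $1/2$ for a fixed ambiguity set and $3/4$ for changing sets, and the number of distinct sets interpolates between the two.

Three limitations remain. The lower bounds hold for constructed kernels, and a particular kernel may be easier. For Lipschitz kernels in fixed dimension with changing sets, we locate the worst-case power only between $5/8$ and $3/4$. Finally, the ensemble has $K$ members for a fixed set, but $K^S$ members in Theorem~\ref{thm:main}(b) and exponentially many in (c). We do not give an efficient algorithm for (c).

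\section{Impact Statement}

This work is theoretical and contains no experiments. Its guarantees require that the objective satisfy the stated norm bound and that the true context distribution lie in the ambiguity set. They concern cumulative performance and do not make individual evaluations safe.

\newpage
\appendix
\section*{Supplementary Materials}

\section{Proofs of the upper bounds}

\subsection{Information gain of mean embeddings}\label{app:gain}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
The determinant lemma gives
\[
\sum_t\log\big(1+\sigma_t^2(\xi_t)\big)=\log\det(V_{T+1}/\lambda)\le\gamma_T .
\]
Since $\sigma_t\le1$ and $s\log2\le\log(1+s)$ on $[0,1]$, the first claim follows.

For the second, choose each $\xi_t$ to maximise $\sigma_t$, and put $V=V_{T+1}$. The functions $\sigma_t$ decrease with $t$, so $\|\phi(\xi)\|_{V^{-1}}^2\le\gamma_T/(T\log2)$ for all $\xi$. By convexity the same bound holds for every $\phi(x,P_x)$. Hence
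\[
\tr\big[\Sigma(\Sigma+\tfrac\lambda TI)^{-1}\big]
\le\log\det\big(I+\tfrac T\lambda\Sigma\big)
\le\log\det\frac{V+T\Sigma}\lambda
\le\gamma_T+T\tr(V^{-1}\Sigma)\le3\gamma_T.\qedhere
\]
\end{proof}

\subsection{Value of the acquisition function}\label{app:acq}

\begin{proof}[Proof of Lemma~\ref{lem:acq}]
For $\mathbf P=(P_x)_x\in\U_t^{\X}$, let $\mathcal A_{\mathbf P}$ be \eqref{eq:acq} with $g_{a,x}(x,P_x)$ in place of $\Rob_t(g_{a,x},x)$. Then $\mathcal A_t=\min_{\mathbf P}\mathcal A_{\mathbf P}$.

Put $\tilde a(z,x)=p(x)a(z,x)$. The feasible pairs $(p,\tilde a)$ form a compact polytope. On it $\mathcal A_{\mathbf P}$ is a linear function minus $22\sum_{z,x}\omega(z)\tilde a(z,x)^2/p(x)$, with $0/0=0$. It is concave, and it is continuous because $|\tilde a|\le p/4$. It is also affine and weakly continuous in $\mathbf P$, which ranges over a convex compact set. By the minimax theorem \cite{sion}, it suffices to find a suitable pair $(p,a)$ for each fixed $\mathbf P$.

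Write $m_x=\phi(x,P_x)$, $\kappa_x=\kappa_t(x,P_x)$ and $\rho=\lambda/T$. For a distribution $q$ on $\X$, let $\Sigma_q=\sum_xq(x)m_xm_x^\top$. Let $\pi$ maximise $\log\det(I+\Sigma_\pi/\rho)$. First-order optimality, as in \cite{kw}, and Lemma~\ref{lem:gain} give
\[
\max_x\|m_x\|^2_{(\Sigma_\pi+\rho I)^{-1}}=\tr\big[\Sigma_\pi(\Sigma_\pi+\rho I)^{-1}\big]\le D .
\]
Set $\alpha=8\eta D\le1/2$, $\bar m=\sum_z\omega(z)m_z$ and $\bar b=\sum_z\omega(z)b_z$. Choose
\[
p=(1-\alpha)\omega+\alpha\pi,\qquad A=\Sigma_p+\rho I,\qquad a(z,x)=\eta\,\langle m_z-\bar m,A^{-1}m_x\rangle .
\]
Since $A\succeq\alpha(\Sigma_\pi+\rho I)$, we have $|a|\le2\eta D/\alpha=1/4$. The centring by $\bar m$ gives the other constraint in \eqref{eq:constraints}. Since $\omega\le2p$, Lemma~\ref{lem:gain} also gives
\begin{equation}\label{eq:var}
\sum_z\omega(z)\|m_z-\bar m\|_{A^{-1}}^2\le\sum_z\omega(z)\|m_z\|_{A^{-1}}^2\le2\tr(\Sigma_pA^{-1})\le2D .
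\end{equation}

The value $\mathcal A_{\mathbf P}(p,a)$ is the sum of the four left-hand sides below:
\begin{align*}
2\eta\sum_xp(x)\kappa_x&\ge\eta\sum_z\omega(z)\kappa_z,\\
\eta\sum_xp(x)\langle\bar b,m_x\rangle&\ge\eta\langle\bar b,\bar m\rangle-2\alpha\eta,\\
\sum_z\omega(z)\Big\langle b_z,\sum_xp(x)a(z,x)m_x\Big\rangle&\ge\eta\sum_z\omega(z)\langle b_z,m_z\rangle-\eta\langle\bar b,\bar m\rangle-\eta\sqrt{2\rho D},\\
-22\sum_{z,x}\omega(z)p(x)a(z,x)^2&\ge-44\eta^2D .
\end{align*}
The first inequality uses $\omega\le2p$ and $\kappa_t\ge0$. The second uses $|\langle\bar b,m_x\rangle|\le1$. The third uses the identity
\[
\sum_xp(x)a(z,x)m_x=\eta(I-\rho A^{-1})(m_z-\bar m),
\]
the bound $\|\rho A^{-1}u\|\le\sqrt\rho\,\|u\|_{A^{-1}}$, and \eqref{eq:var} with Cauchy--Schwarz. The fourth uses $\sum_xp(x)a(z,x)^2\le\eta^2\|m_z-\bar m\|_{A^{-1}}^2$ and \eqref{eq:var}.

Finally, $\langle b_z,m_z\rangle+\kappa_z\ge\Rob_t(b_z+\kappa_t,z)$, while $2\alpha\eta=16\eta^2D$ and $\eta\sqrt{2\rho D}\le\eta^2D+\rho/2$. Adding the four inequalities proves the lemma.
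\end{proof}

\subsection{Ensemble guarantee}\label{app:ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:ensemble}]
The assumption $DL\le T$ gives $\eta\le1/(16D)$. Let $\Phi_t=M^{-1}\sum_i\exp(s^i+N(r^i))$ at the start of round $t$, so that $\Phi_1=e$.

\emph{One member.} Fix $t$ and $i$. Write $z=z_t^i$ and $a=a_t^i$, and let $h$ be the increment of $r^i$. Then $\|h\|\le2\eta+|a|$. Concavity of the square root gives
\[
N(r^i+h)\le N(r^i)+\langle b^i,h\rangle+\tfrac12\|h\|^2 .
\]
After averaging over $\epsilon_t$, the $i$th term of $\Phi_t$ is therefore multiplied by at most $e^{X+Y}$, where
\[
X=af(\xi_t)+\eta\big[\kappa_t(z,Q_{t,z})-2\kappa_t(\xi_t)\big]+\langle b^i,h\rangle,\qquad Y=a^2+\tfrac12\|h\|^2 .
\]
Put $\tau=3\eta\sqrt D\le1/4$ and $u=|a|+\tau\le1/2$. Since $\eta(1+\kappa_t)\le\tau$, we have $|X|\le2u$ and $0\le Y\le2u^2$. Thus $|X+Y|\le3u\le3/2$. As $e^y\le1+y+y^2$ for $y\le3/2$,
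\begin{equation}\label{eq:taylor}
e^{X+Y}\le1+X+11u^2\le1+X+22a^2+198\eta^2D .
\end{equation}

\emph{All members.} Average \eqref{eq:taylor} with the weights $w^i$. The terms $af(\xi_t)$ cancel by \eqref{eq:constraints}. The increment $h$ depends on $i$ only through $z$, so by the choice of $Q_{t,z}$ the average of $X$ equals
\[
\eta\sum_z\omega(z)\,\Rob_t(b_z+\kappa_t,z)-g_{a,x_t}(\xi_t).
\]
Whichever $P_t$ the environment selects, the mean of $g_{a,x_t}(\xi_t)$ over $c_t$ is at least $\Rob_t(g_{a,x_t},x_t)$. Now average over $x_t\sim p$. Conditionally on the past and on $\U_t$,
\begin{align*}
\E\,\frac{\Phi_{t+1}}{\Phi_t}
&\le1+\eta\sum_z\omega(z)\,\Rob_t(b_z+\kappa_t,z)-\mathcal A_t(p,a)+198\eta^2D\\
&\le1+259\eta^2D+\frac\lambda{2T},
\end{align*}
by Lemma~\ref{lem:acq}. Markov's inequality shows that, with probability at least $1-\delta/4$, the final values satisfy
\begin{equation}\label{eq:pot}
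s^i+N(r^i)\le1+\frac\lambda2+259\eta^2DT+L\qquad\text{for all }i .
\end{equation}

\emph{Conclusion.} Let $G^i$ be the sum in the statement of the theorem. The update rules give the identity
\[
\eta\,G^i=\langle f,r^i\rangle+s^i-\sum_t\Big[a_t^i\epsilon_t+\tfrac12(a_t^i)^2\Big].
\]
Here $\langle f,r^i\rangle\le N(r^i)$. Each $a_t^i$ is determined before $\epsilon_t$, so the exponential of the last term, with its minus sign, has mean at most $1$. With probability at least $1-\delta/4$, that term is at most $L$ for all $i$.

Combine this with \eqref{eq:pot}, using $\eta^2DT=L/256$, $\lambda\le L$ and $L\ge\log4$. We obtain $\eta G^i\le4.25L$, that is, $G^i\le68\sqrt{DLT}$.
\end{proof}

\subsection{Regret bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each part we choose $D$ and $L$ so that the claimed bound is at least $2\sqrt{DLT}$. Every round contributes at most $2$, so we may assume $DL\le T$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$,
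\begin{equation}\label{eq:azuma}
\sum_t\big[f(\xi_t)-f(x_t,P_t)\big]\le\sqrt{2T\log(4/\delta)} .
\end{equation}

\emph{Parts (a) and (b).} Take $\kappa_t=0$, $D=1+3\gamma_T$ and $L=\lambda+\log(4M/\delta)$. For (a), use one constant member for each design. For (b), use one member for each map $i:\{1,\dots,S\}\to\X$; it recommends $i(j)$ whenever $\U_t$ is the $j$th distinct set to have appeared. One of these $K^S$ members attains $v_t^*$ in every round. Since $f(z,Q_{t,z})\ge v_t(z)$, Theorem~\ref{thm:ensemble} and \eqref{eq:azuma} give both claims.

\emph{Part (c): the members.} Put
\[
\beta^2=\max\{\lambda,\sqrt{D\ell}\},\qquad H=\big\lfloor2\sqrt{D/\ell}\big\rfloor,\qquad L=3\beta^2,\qquad\kappa_t=2\beta\sigma_t .
\]
Since $\sigma_t\le\lambda^{-1/2}$ and $\ell\le D$, we have $\kappa_t\le2\sqrt D$.

A member is a sequence of $T$ symbols from $\X\cup\{\downarrow,\text{blank}\}$ with at most $H$ non-blank entries. Thus $M\le(4KT)^H$ and $\log(4M/\delta)\le(H+1)\ell\le L$.

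Each member keeps a vector $Z_t\in\mathcal H$, with $Z_1=0$, and the estimate $\hat f_t=V_t^{-1}Z_t$. It recommends a maximiser $z_t$ of $\Rob_t(\hat f_t+\beta\sigma_t,\cdot)$. Let $\hat Q_{t,x}$ attain $\Rob_t(\hat f_t+\beta\sigma_t,x)$. After the round, the member reads its $t$th symbol and sets
\[
m_t=\begin{cases}
\phi(x,\hat Q_{t,x})&\text{if the symbol is }x\in\X,\\
-\phi(z_t,Q_{t,z_t})&\text{if it is }\downarrow,\\
0&\text{if it is blank}.
\end{cases}
\]
It then updates, with $0/0=0$,
\[
Z_{t+1}=Z_t+\frac{\beta\,m_t}{\|m_t\|_{V_t^{-1}}}+y_t\phi(\xi_t).
\]

\emph{A good sequence.} For the analysis, generate symbols as follows, with no limit on the number of non-blank entries. Let $x_t^*$ attain $v_t^*$.
\begin{itemize}[itemsep=0pt]
\item If $f>\hat f_t+\beta\sigma_t$ at $(x_t^*,\hat Q_{t,x_t^*})$, the symbol is $x_t^*$.
\item Otherwise, if $f<\hat f_t-\beta\sigma_t$ at $(z_t,Q_{t,z_t})$, the symbol is $\downarrow$.
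\item Otherwise it is blank.
\end{itemize}
Algorithm~\ref{alg} defines $Q_{t,z}$ for every $z$, so this process is well defined. Each symbol is determined before $\epsilon_t$. In a blank round,
\begin{equation}\label{eq:blank}
\begin{aligned}
v_t^*\le f(x_t^*,\hat Q_{t,x_t^*})&\le\Rob_t(\hat f_t+\beta\sigma_t,x_t^*)\\
&\le\Rob_t(\hat f_t+\beta\sigma_t,z_t)\le(f+\kappa_t)(z_t,Q_{t,z_t}).
\end{aligned}
\end{equation}

\emph{Counting its non-blank entries.} Let $e_t=V_tf-Z_t=V_t(f-\hat f_t)$, and split its update into two steps:
\[
e_t'=e_t-\frac{\beta\,m_t}{\|m_t\|_{V_t^{-1}}},\qquad e_{t+1}=e_t'-\epsilon_t\phi(\xi_t).
\]
Jensen's inequality gives $\sigma_t(x,Q)\ge\|\phi(x,Q)\|_{V_t^{-1}}$. In a non-blank round we therefore have $\langle f-\hat f_t,m_t\rangle>\beta\|m_t\|_{V_t^{-1}}$. Expanding the square yields
\[
\|e_t'\|_{V_t^{-1}}^2\le\|e_t\|_{V_t^{-1}}^2-\beta^2 .
\]

For the second step, put $s=\sigma_t^2(\xi_t)$ and $u=\langle\phi(\xi_t),V_t^{-1}e_t'\rangle$. The Sherman--Morrison formula gives
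\[
\|e_{t+1}\|^2_{V_{t+1}^{-1}}-\|e_t'\|^2_{V_t^{-1}}=\frac{\epsilon_t^2s-2\epsilon_tu-u^2}{1+s}=:J .
\]
A Gaussian integral shows that
\[
(1+s)^{-1/2}e^{J/2}=\E_{g\sim\mathcal N(u,s)}\,e^{-\epsilon_tg-g^2/2},
\]
and the right-hand side has mean at most $1$ over $\epsilon_t$. Let $H_t$ count the non-blank symbols before round $t$. It follows that
\[
\exp\Big(\tfrac12\|e_t\|_{V_t^{-1}}^2+\tfrac12\beta^2H_t\Big)\prod_{j<t}\big(1+\sigma_j^2(\xi_j)\big)^{-1/2}
\]
is a supermartingale. Its initial value is at most $e^{\lambda/2}$. With probability at least $1-\delta/4$,
\[
\beta^2H_{T+1}\le\lambda+\gamma_T+2\log(4/\delta)\le\lambda+D .
\]
Then $H_{T+1}\le1+\sqrt{D/\ell}\le2\sqrt{D/\ell}$, so the good sequence is a member of the ensemble.

\emph{Conclusion.} Theorem~\ref{thm:ensemble} holds for all members at once, and hence for this one. In a non-blank round, the two ends of \eqref{eq:blank} violate the inequality by at most $2$. Together with \eqref{eq:azuma}, this gives
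\[
\SF_T\le2H+68\sqrt{DLT}+4\beta\sum_t\sigma_t(\xi_t)+\sqrt{2T\ell}.
\]
By Lemma~\ref{lem:gain}, $\sum_t\sigma_t(\xi_t)\le\sqrt{DT}$. Hence $\SF_T\le C\beta\sqrt{DT}$. The failure probabilities add up to $\delta$.
\end{proof}

\section{Proofs of the lower bounds}

Both proofs use a random objective and an environment that do not depend on the learner's code. We may therefore argue with a deterministic learner and then average over its seed. If $\|f\|\le1$ and the claimed bound hold together with probability at least $1/4$, then some fixed $f$ in the unit ball satisfies the claim.

\subsection{One hidden optimum}

The following is the standard bandit argument \cite{auer}.

\begin{lemma}\label{lem:needle}
Let $K\ge16$, $u\in\mathbb R^K$ and $0\le\rho\le\sqrt{K/(16m)}$, and let $z^*$ be uniform on $[K]$. In each of $m$ rounds, a learner picks $z\in[K]$ and $\chi\in[0,1]$, and observes $\chi\,(u_z+\rho\one\{z=z^*\})$ plus standard Gaussian noise. The expected number of rounds with $z=z^*$ is at most $3m/16$.
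\end{lemma}
\begin{proof}
Let $\mathbb P_z$ be the law when $z^*=z$, and let $\mathbb P_0$ be the law when $\rho=0$. Let $N_z$ count the plays of $z$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\rho^2\E_0N_z/2$. Pinsker's inequality gives
\[
\E_zN_z\le\E_0N_z+\tfrac12m\rho\sqrt{\E_0N_z}.
\]
Averaging over $z$ gives at most $m/K+\frac12m\rho\sqrt{m/K}\le3m/16$.
\end{proof}

Both constructions have $n$ phases of $m$ rounds each, with
\begin{equation}\label{eq:params}
T=nm,\qquad\Delta^2=\frac K{16m},\qquad s^2=\frac KT=\frac{16\Delta^2}n .
\end{equation}
Each phase has a hidden optimal design, and a round in which it is chosen is called a \emph{hit}. Note that $T\Delta=\sqrt{nKT}/4$.

\subsection{General context spaces}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\X=[K]$. A context is a tuple $c=(c_x)_{x\in\X}$ of unit vectors in $\mathbb R^{2K}$, and the feature of $(x,c)$ is $c_x$. Thus $f(x,c)=\langle\theta,c_x\rangle$ with $\|f\|=\|\theta\|$, and $\gamma_T\le2K\log(1+T)$.

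Let $C_1$ be a large absolute constant. If $S<C_1\log K$, use a single orthonormal context, take $n=1$ in \eqref{eq:params}, and let $\theta=\Delta c_{z^*}$ with $z^*$ uniform. Lemma~\ref{lem:needle} and Markov's inequality give $\SF_T\ge\sqrt{KT}/8$ with probability at least $1/2$, which suffices. From now on, $n=S\ge C_1\log K$.

Draw $\theta\sim\mathcal N(0,s^2I)$ and put $\tau^2=\Delta^2/(2K)=n/(32T)$. We maintain a $\sigma$-field that contains the learner's information and has the following property. At the start of phase $i$, the conditional law of $\theta$ is $\mathcal N(\mu,W)$ with
\begin{equation}\label{eq:invariant}
0\prec W\preceq s^2I,\qquad\tr W^{-1}\le2T+2(i-1)T/n .
\end{equation}
This holds for $i=1$.

\emph{One phase.} Since $\tr W^{-1}\le4T$, the $K+1$ smallest eigenvalues of $W^{-1}$ are at most $4T/K=4/s^2$. Let $E^+$ be the span of corresponding eigenvectors. Choose a $K$-dimensional subspace $E\subset E^+$ orthogonal to $\mu$, and write $\Pi_E$ and $\Pi_{E^+}$ for the projections. Since $\tau^2\le s^2/8$,
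\[
W':=W-\tau^2\Pi_E\ \succeq\ W-\tau^2\Pi_{E^+}\ \succ\ 0 .
\]

Consider four independent objects: a uniformly random orthonormal basis $c$ of $E$, a uniform $z^*\in[K]$, a radius $\rho\ge0$ with $\rho^2/\tau^2$ chi-squared on $K$ degrees of freedom, and $e\sim\mathcal N(0,W')$. Then $\rho c_{z^*}\sim\mathcal N(0,\tau^2\Pi_E)$, so
\[
\theta=\mu+\rho\,c_{z^*}+e
\]
has the correct conditional law. The environment draws $(c,z^*,\rho)$ from their conditional law given $\theta$ under this coupling. It announces the point mass at $c$ throughout the phase. The mean rewards are
\[
f(x,c)=\rho\,\one\{x=z^*\}+u_x,\qquad u_x=\langle e,c_x\rangle,
\]
and $z^*$ is independent of $(c,\rho,u)$. By Lemma~\ref{lem:needle}, the expected number of hits is at most $m\,(3/16+\mathbb P(\rho>\Delta))\le m/4$ for large $K$.

\emph{The invariant.} After the phase, add $c$, $z^*$, $\rho$ and the observations to the $\sigma$-field. The conditional law of $\theta$ is again Gaussian, with precision $(W')^{-1}+\sum_tc_{x_t}c_{x_t}^\top$. The sum has trace $T/n$. Subtracting $\tau^2\Pi_{E^+}$ from $W$ replaces each of $K+1$ precision eigenvalues $y\le4/s^2$ by $y/(1-\tau^2y)\le y+2\tau^2y^2$. Therefore
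\[
\tr(W')^{-1}-\tr W^{-1}\le2K\cdot\frac{32\tau^2}{s^4}=\frac{2nT}K\le\frac Tn ,
\]
because $2n^2\le K$. So \eqref{eq:invariant} is preserved.

\emph{Conclusion.} With probability at least $1/2$ there are at most $T/2$ hits. We exclude three further events:
\begin{itemize}[itemsep=0pt]
\item $\|\theta\|>1$, which has probability at most $2K^2/T\le1/16$;
\item $\rho<\Delta/2$ in some phase, which has probability at most $ne^{-K/16}$;
\item $|u_x|>\Delta/8$ for some $x$ in some phase, which has probability at most $2nKe^{-n/2048}$.
\end{itemize}
For large $K$ and $C_1$ these probabilities sum to at most $1/4$. Outside the three events, every round that is not a hit costs at least $\Delta/4$, and no round has negative cost. Hence $\SF_T\ge T\Delta/8=\sqrt{SKT}/32$.
\end{proof}

\subsection{The unit square}\label{app:square}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Let $K$ range over the numbers $2^{2^l}$ for all sufficiently large $l$. For each $K$, use \eqref{eq:params} with
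\[
n=\Big\lfloor\Big(\frac K{24\log K}\Big)^{1/4}\Big\rfloor,\qquad m=K^{11}.
\]
Also put
\[
J=66K,\qquad\varepsilon=\frac1{nK},\qquad\zeta=\Delta\sqrt{\frac{8n\log K}K}.
\]
The choice of $n$ ensures that
\begin{equation}\label{eq:shift}
4\zeta^2\le\frac{s^2}{12n^2}.
\end{equation}

\emph{Nearly orthogonal features.} We use unit vectors $\psi_{i,z}\in\{\pm K^{-1/2}\}^K$, for $i\in[n]$ and $z\in[K]$. Given hidden optima $\mathbf z=(z_1^*,\dots,z_n^*)$, define
\[
\Theta=\Delta\sum_i\psi_{i,z_i^*},\qquad q_i(z)=\langle\Theta,\psi_{i,z}\rangle-\Delta\one\{z=z_i^*\}.
\]
Call $\mathbf z$ \emph{regular} if $|q_i(z)|\le\zeta$ for all $i$ and $z$.

If the vectors have independent random signs, then $Kq_i(z)/\Delta$ is a sum of at most $nK$ independent signs. By Hoeffding's inequality, $|q_i(z)|>\zeta$ with probability at most $2K^{-4}$. We can therefore fix the vectors so that a uniform $\mathbf z$ is regular with probability at least $1-2K^{-2}$.

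\emph{The kernel.} We use three families of functions with values in $[0,1]$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Split the design interval into $K$ equal cells. Let $z(x)$ be the cell of $x$, and let $\chi$ be a tent of height $1$ on each cell that vanishes at its ends.
\item Split the context interval into $n$ equal cells with centres $c^i$. Let $\alpha_i$ be the trapezoid supported on cell $i$ that equals $1$ on its middle half.
\item Split each interval $[c^i-\varepsilon,c^i+\varepsilon]$ into $J$ equal pieces with centres $c^{i,j}$. Let $\nu_j$ be the sum over $i$ of tents of height $1$ on the $j$th pieces.
\end{itemize}
Define
\[
\phi_K(x,c)=\chi(x)\Big(\sum_i\alpha_i(c)\,\psi_{i,z(x)},\ \big(\nu_j(c)\big)_{j\le J}\Big)\in\mathbb R^{K+J},
\qquad\phi=\bigoplus_KK^{-4}\phi_K .
\]
Each $\phi_K$ has norm at most $\sqrt2$ and Lipschitz constant $O(K^3)$. So $\phi$ is Lipschitz and has norm at most $1$. Let $k$ be the kernel with feature map $\phi$.

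Now fix $K$ and the horizon $T=nK^{11}$. The blocks up to $K$ have total dimension at most $134K$. The later blocks contribute at most $4TK^{-16}\le1$ to the trace of any Gram matrix of size $T$. Hence
\begin{equation}\label{eq:gammaK}
\gamma_T\le134K\log(1+T)+1 .
\end{equation}

\emph{The objective and the ambiguity sets.} Draw $\mathbf z$ uniformly, and independently draw offsets $\theta_1,\theta_2,\ldots\sim\mathcal N(0,s^2)$. Put
\[
f=\big\langle(\Theta,\theta_1,\dots,\theta_J),\ \phi_K\big\rangle .
\]
In phase $i$, the ambiguity set is the $1$-Wasserstein ball of radius $\varepsilon$ around the point mass at $c^i$. Thus $S=n$. The ball contains the point mass at every $c^{i,j}$, and
\begin{equation}\label{eq:reward}
f(x,c^{i,j})=\chi(x)\big[\Delta\one\{z=z_i^*\}+q_i(z)+\theta_j\big],\qquad z=z(x).
\end{equation}
At the start of each phase, the environment assigns distinct indices $j(z)$ to the cells. During the phase it answers a design $x$ with the context $c^{i,j(z(x))}$.

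We define the assignments in an idealised experiment. It has rewards \eqref{eq:reward}, but each $q_i(z)$ is clipped to $[-\zeta,\zeta]$ and the supply of indices is unlimited. The real environment follows the same rule while $\mathbf z$ is regular and at most $J$ indices have been used, and acts arbitrarily otherwise. Extend the learner arbitrarily to indices above $J$. The two experiments then coincide whenever $\mathbf z$ is regular and at most $J$ indices are used in all.

\emph{A test that erases a shift.} Write $\varphi_{\mu,v}$ for the density of $\mathcal N(\mu,v)$. Let $U\sim\mathcal N(\mu+h,v)$, where $|h|\le2\zeta$ and $v\ge s^2/6$, and put $v'=vn/(n+1)$. By \eqref{eq:shift}, $h^2\le v/(n(n+1))$. Hence
\[
\sup_u\frac{\varphi_{\mu,v'}(u)}{\varphi_{\mu+h,v}(u)}=\sqrt{\frac v{v'}}\,\exp\Big(\frac{h^2}{2(v-v')}\Big)\le e^{1/n}.
\]
The test accepts $U$ with probability $e^{-1/n}\varphi_{\mu,v'}(U)/\varphi_{\mu+h,v}(U)$. The overall acceptance probability is $e^{-1/n}$, and the law of $U$ given acceptance is $\mathcal N(\mu,v')$. Neither depends on $h$.

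\emph{The assignments.} Let $\mathcal G_i$ be generated by the observations and hidden optima of the phases before $i$, together with all test outcomes up to and including the assignments for phase $i$. Let $u_{i,z}=q_i(z)+\theta_{j(z)}$, where $j(z)$ is the index for phase $i$. We maintain the following property.
\begin{quote}
Given $\mathcal G_i$, the optima $z_i^*,\dots,z_n^*$, the values $u_{i,z}$ and the unused offsets are mutually independent. The optima are uniform, and the unused offsets are $\mathcal N(0,s^2)$. Each $u_{i,z}$ is Gaussian with $\mathcal G_i$-measurable mean and variance.
\end{quote}

Suppose that the property holds for phase $i-1$. Condition also on $z_{i-1}^*$ and on the observations of that phase. By \eqref{eq:reward}, the likelihood factorises over the $u_{i-1,z}$ and involves nothing else. So independence is preserved, and $u_{i-1,z}\sim\mathcal N(\mu_z,v_z)$, where each play of cell $z$ has raised the precision $1/v_z$ by at most $1$.

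The environment now treats the cells one at a time.
\begin{enumerate}[itemsep=0pt]
\item If the current index of cell $z$ has been used in more than $T/K$ rounds, it is retired.
\item Otherwise, the environment tests $U=q_i(z)+\theta_{j(z)}$ with $\mu=\mu_z$, $v=v_z$ and $h=q_i(z)-q_{i-1}(z)$. The index is kept if the test accepts.
\item If the cell now has no index, as is also the case in phase $1$, the environment tries unused indices $j$ in increasing order until one is accepted. It tests $U=q_i(z)+\theta_j$ with $\mu=0$, $v=s^2$ and $h=q_i(z)$.
\end{enumerate}
Retired and rejected indices are never used again.

Each test is legitimate. Clipping gives $|h|\le2\zeta$. A tested index has passed fewer than $n$ tests and has been used at most $T/K=1/s^2$ times, so its precision is at most $(1+1/n)^n\cdot2/s^2\le6/s^2$. Conditionally on $\mathbf z$, the variable $U$ has the law that the test requires. The law of the outcome and the law of an accepted value do not depend on $h$, and hence not on the remaining optima. The property therefore holds for phase $i$, and step 3 establishes it for phase $1$.

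\emph{A favourable event.} By the property and Lemma~\ref{lem:needle}, the expected total number of hits is at most $3T/16$. So there are at most $T/2$ hits with probability at least $5/8$.

At most $K$ indices are retired, and $K$ are held at the end. The expected number of rejections is at most $nK(e^{1/n}-1)\le2K$. So at most $J$ indices are used with probability at least $31/32$.

With probability $1-o(1)$, the tuple $\mathbf z$ is regular and $\max_{j\le J}|\theta_j|\le3s\sqrt{\log K}$. For large $K$, all these events hold together with probability above $1/4$. We work on their intersection, where the two experiments coincide.

\emph{The shortfall.} Put $\zeta'=4s\sqrt{\log K}=16\Delta\sqrt{(\log K)/n}$, which is at most $\Delta/16$ for large $K$. Then
\[
\|f\|\le K^4\Delta\sqrt{n^2+J}\le K^5\Delta\le1 .
\]
Since $\zeta\le s$, at every point of the square we have
\[
\Big|f(x,c)-\Delta\,\chi(x)\sum_i\alpha_i(c)\one\{z(x)=z_i^*\}\Big|\le\zeta'.
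\]
By Markov's inequality, every distribution in the $i$th ball puts mass at least $1-4n\varepsilon=1-4/K$ on the set where $\alpha_i=1$. Therefore
\[
v_t^*\ge(1-4/K)\Delta-\zeta',\qquad\osc_t\le2\zeta'+8\Delta/K .
\]
The learner earns at most $\Delta+\zeta'$ on a hit and at most $\zeta'$ otherwise. Hence
\[
\SF_T\ge T\Big[\big(1-\tfrac4K\big)\Delta-2\zeta'-\tfrac\Delta2\Big]\ge\frac{T\Delta}4=\frac{\sqrt{nKT}}{16}.
\]

With \eqref{eq:gammaK} and $S=n$, this gives the first two bounds of the theorem. It also shows that $\SF_T$ exceeds both $\sqrt{T\gamma_T}$ and $\sum_t\osc_t$ by a factor of at least $C^{-1}\sqrt{n/\log T}$. Since $T\le K^{45/4}$ and $\sqrt n=K^{1/8-o(1)}$, this factor is at least $T^{1/90-o(1)}$, which exceeds $T^{1/100}$ for large $K$.
\end{proof}

\end{document}
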